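# Sparse approximation of triangular transports in infinite dimensions: the optimal convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal rate for the sparse rational approximation of the Knothe–Rosenblatt transport between two measures with analytic densities on $[-1,1]^{\mathbb N}$. For densities generated by an $\ell^p$-summable expansion with $p<1$, Zech and Marzouk proved the rate $\frac1p-1$. With the same assumptions and the same form of approximation, we obtain the rate $\frac1p-\frac12$ in the total variation, Hellinger and Wasserstein distances, and $\frac2p-1$ in the Kullback–Leibler divergence. For orthogonal expansions these rates hold for all $p<2$. For multilevel expansions they improve to $\frac1p$ and $\frac2p$, for all $p<\infty$. We prove that each of these exponents is optimal for the corresponding class of densities.

## 1 Introduction

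In many Bayesian inverse problems the unknown is an element of a Banach space $Y$, written as
$$\Phi(y)=\sum_{j\in\mathbb N}y_j\psi_j,\qquad y\in U:=[-1,1]^{\mathbb N}.$$
Two common choices of the $\psi_j$ are:

- **Karhunen–Loève expansions.** Here $Y$ is a Hilbert space and the $\psi_j$ are orthogonal.
- **Multilevel expansions.** Here $Y=L^\infty(\mathrm D)$, as for the permeability of a porous medium, and the $\psi_j$ are locally supported wavelets.

Under the uniform prior $\mu$ on $U$, the posterior $\pi$ has a density $\mathfrak f(\Phi(y))$, and $\mathfrak f$ is holomorphic for many forward models. One can sample from $\pi$ by applying a transport map to samples from a reference measure $\rho$. The question is how many parameters such a map needs to reach a given accuracy.

Zech and Marzouk [16, Thm. 2.3], building on their finite dimensional analysis [15], showed that an algebraic number suffices. If $(\|\psi_j\|)_j\in\ell^p$ with $p<1$, the Knothe–Rosenblatt (KR) transport has a monotone, bijective, rational approximation with $N$ degrees of freedom whose pushforward has error $O(N^{-1/p+1})$. This holds in the total variation, Hellinger and Wasserstein distances and in the Kullback–Leibler (KL) divergence. The rate vanishes as $p\to1$, and it does not benefit from orthogonality or locality.

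The closest later work is by Westermann and Zech [14]; see also Cui, Dolgov and Zahm [5]. They approximate the square root of the target density by a polynomial and use the exact KR map of this surrogate. The Hellinger error is then controlled by an $L^2$ approximation error. Together with known best $N$-term estimates [4], this gives the Hellinger exponent $\frac1p-\frac12$ when $p<1$ and $\rho=\mu$. The resulting transport is the inverse of a rational map, and it is evaluated by root finding.

For solutions of affine parametric elliptic equations, Bachmayr, Cohen and Migliorati [2] showed that local supports improve polynomial approximation rates. Lower bounds in $L^2$ for classes of holomorphic functions are given in [1, 10]. General stability estimates for pushforward measures are developed in [3].

### 1.1 Contributions and outline

We improve the theorem of [16] in three ways.

1. Under its assumptions, explicit rational maps of the form used there attain the rate $\frac1p-\frac12$, and twice this rate in the KL divergence.
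2. We treat a scale of assumptions that includes non-summable expansions. On part of this scale the rate exceeds $\frac1p-\frac12$, and so also exceeds the rate obtained from [4, 14].
3. On the whole scale, and in all four distances, the exponent cannot be increased.

Sec. 2 states the main result, and Sec. 3 expresses the KR transport through its Jacobian determinant. In Sec. 4 we show that this determinant is holomorphic and deduce one coefficient estimate for all components of the transport. Sec. 5 treats the approximation of the map, Sec. 6 that of the measures, and Sec. 7 the lower bound. The proofs are collected in the appendix.

Several tools come from earlier work. The splitting into leading and remaining variables, with radii depending on the multiindex, follows [4]. Weighted $\ell^2$ estimates via Rodrigues' formula follow [2]. The lower bound uses random polynomials of Kahane–Salem–Zygmund type [11] and Warren's counting of sign patterns [13].

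## 2 Main result

Let $U_k:=[-1,1]^k$, and write $y_{[k]}:=(y_1,\dots,y_k)$. The set $U$ carries the product topology. The uniform probability measure on $U$ or $U_k$ is denoted by $\mu$, and $\|\cdot\|_q$ is the norm of $L^q(\mu)$. The reference $\rho$ and the target $\pi$ have densities $f_\rho$ and $f_\pi$ with respect to $\mu$.

Throughout we fix exponents
$$1\le r\le\infty,\qquad 0<p\le r,\qquad p<\bar r:=\max\{2,r\},\qquad\text{and set}\qquad \sigma:=\frac1p-\frac1{\bar r}>0.\tag{2.1}$$

**Assumption 2.1.** There is a sequence $b\in\ell^p$ of positive numbers such that each $f\in\{f_\rho,f_\pi\}$ is a strictly positive probability density of the form $f(y)=\mathfrak f(\sum_jy_j\psi_j)$. Here the $\psi_j$ belong to a real Banach space $Z$, and

(a) $\|\sum_jt_j\psi_j\|_Z\le\|(b_jt_j)_j\|_{\ell^r}$ for all finitely supported real sequences $t$;

(b) $\mathfrak f$ is holomorphic on an open subset of the complexification $Z_{\mathbb C}$ that contains $\{\sum_jy_j\psi_j:y\in U\}$.

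The series converges uniformly on $U$ by (a), because
$$\beta_n:=\|(b_j)_{j>n}\|_{\ell^r}\to0 .$$
The data $Z,\psi_j,\mathfrak f$ may differ for the two densities. For the target we call the space $Y$ and the series $\Phi$.

For $r=1$ and $b_j\ge\|\psi_j\|_Z$, condition (a) is the triangle inequality. Thus **the assumptions of [16, Thm. 2.3] imply Assumption 2.1 with $r=1$ and the same $p$.**

We use the rational maps of [15, 16],
$$\tilde T_k(y_{[k]})=-1+2\,\frac{\int_{-1}^{y_k}(1+p_k(y_{[k-1]},t))^2\,dt}{\int_{-1}^{1}(1+p_k(y_{[k-1]},t))^2\,dt},\qquad p_k\in\mathbb P_{\Lambda_k}:=\operatorname{span}\{y^\nu:\nu\in\Lambda_k\}.\tag{2.2}$$
Let $\mathcal T_N$ be the set of all such maps $\tilde T=(\tilde T_k)_{k\in\mathbb N}$ for which the denominators vanish nowhere, the sets $\Lambda_k\subseteq\mathbb N_0^k$ are downward closed, and $\sum_k|\Lambda_k|\le N$. An empty $\Lambda_k$ gives $\tilde T_k=y_k$. Every $\tilde T\in\mathcal T_N$ is a monotone triangular homeomorphism of $U$.

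For measures with densities $f$ and $g$, we set
$$\mathrm{TV}=\tfrac12\|f-g\|_1,\qquad \mathrm H=\tfrac1{\sqrt2}\|\sqrt f-\sqrt g\|_2,\qquad \mathrm{KL}=\int f\log(f/g)\,d\mu .$$
We write $W_q$ for the Wasserstein distance on $U$ with the metric $\sum_jc_j|x_j-y_j|$, where $c\in\ell^1$ is a fixed positive sequence. We write $W_q^Y$ for the Wasserstein distance on $Y$ between the pushforwards under $\Phi$.

**Theorem 2.2.** *Let $p,r,\sigma$ be as in (2.1). Let* dist *stand for any of $\mathrm{TV}$, $\mathrm H$, $\sqrt{\mathrm{KL}}$, $W_q$, $W_q^Y$ with $1\le q<\infty$.*

*(i) Under Assumption 2.1 there are maps $\tilde T_N\in\mathcal T_N$, the same for all these distances, such that*
$$\operatorname{dist}((\tilde T_N)_\sharp\rho,\pi)\le CN^{-\sigma}\qquad\forall N\in\mathbb N,$$
*with $C$ independent of $N$.*

*(ii) Suppose that $\inf_jj^\alpha c_j>0$ for some $\alpha>0$. There is a target $\pi$ which, together with $\rho=\mu$, satisfies Assumption 2.1, and for which*
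$$\limsup_{N\to\infty}\;N^{s}\inf_{\tilde T\in\mathcal T_N}\operatorname{dist}(\tilde T_\sharp\mu,\pi)=\infty\qquad\forall s>\sigma .$$

The condition on $c$ in (ii) is relevant only for $W_q$.

**Example 2.3.** Let $\rho=\mu$, and let $\|\psi_j\|_Y$ be of order $j^{-s}$.

If $Y$ is a Hilbert space and the $\psi_j$ are orthogonal, then (a) holds with $r=2$ and $b_j=\|\psi_j\|_Y$.

Next let $Y=L^\infty(\mathrm D)$, and suppose that the supports of the $\psi_j$ with $2^l\le j<2^{l+1}$ have bounded overlap, uniformly in $l$. For $b_j=Cj^{-s}\log^2(j+1)$ with $C$ large we have $\sum_j|\psi_j|/b_j\le1$. Hence (a) holds with $r=\infty$.

This gives the following exponents, each up to an arbitrarily small loss because $p>1/s$.

| Expansion | [16], all distances | Thm. 2.2: TV, H, Wasserstein | Thm. 2.2: KL |
|---|---|---|---|
| arbitrary | $s-1$ for $s>1$ | $s-\frac12$ for $s>1$ | $2s-1$ |
| orthogonal | $s-1$ for $s>1$ | $s-\frac12$ for $s>\frac12$ | $2s-1$ |
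| multilevel | $s-1$ for $s>1$ | $s$ for $s>0$ | $2s$ |

**Remark 2.4.** The constant in (i) may depend on $q$. For $p<1$ our maps also satisfy the uniform estimates of [16, Thm. 5.2] with the rate $\frac1p-1$; see (5.5).

## 3 The Knothe–Rosenblatt transport and its determinant

Let $A_k$ denote integration in the $k$th variable with respect to $\mu$. For a continuous positive probability density $f$ on $U$, define
$$\hat f_k(y):=\int_Uf(y_{[k]},t)\,d\mu(t),\qquad f_k:=\frac{\hat f_k}{\hat f_{k-1}},\qquad F_k(y):=-1+\int_{-1}^{y_k}f_k(y_{[k-1]},t)\,dt.\tag{3.1}$$
Then $\hat f_0=1$ and $A_k\hat f_k=\hat f_{k-1}$. Each $F_k$ is an increasing bijection of $[-1,1]$ in its last variable, so $F=(F_k)_k$ is a bijection of $U$. With $F_\rho$ and $F_\pi$ the maps belonging to our two densities, the KR transport is
$$T:=F_\pi^{-1}\circ F_\rho .$$

**Theorem 3.1** ([16, Thm. 3.3]). *Let $f_\rho,f_\pi$ be continuous and positive. Then $T_\sharp\rho=\pi$, each $\partial_kT_k$ is continuous and positive, and $\prod_{k\le n}\partial_kT_k$ converges uniformly on $U$ to*
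$$D:=\frac{f_\rho}{f_\pi\circ T}.$$

Since $T_k(y_{[k-1]},\pm1)=\pm1$, we have $A_k\partial_kT_k=1$. Integrating the partial products from the last variable backwards and passing to the limit, we find that $D$ is a probability density with $\hat D_k=\prod_{j\le k}\partial_jT_j$. Consequently
$$\partial_kT_k=\frac{\hat D_k}{\hat D_{k-1}}=\frac{(1+Q_k)^2}{A_k[(1+Q_k)^2]},\qquad\text{where}\quad Q_k:=\frac{\hat D_k^{1/2}}{A_k[\hat D_k^{1/2}]}-1.\tag{3.2}$$
Thus $T_k$ is given by (2.2) with $Q_k$ in place of $p_k$.

We approximate $Q_k$, whereas [16] approximates $\sqrt{\partial_kT_k}-1$. The advantage is that $A_kQ_k=0$, so that different components involve disjoint sets of Legendre polynomials.

To make this precise, let $\mathcal F$ be the set of finitely supported multiindices. Let $\mathcal F_k$ consist of those whose last nonzero entry is in position $k$; we also regard $\mathcal F_k$ as a subset of $\mathbb N_0^k$. Let $L_\nu=\prod_jL_{\nu_j}(y_j)$ be the Legendre polynomials normalized in $L^2(\mu)$, so that $\|L_n\|_\infty=\sqrt{2n+1}$. Then
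$$Q_k=\sum_{\nu\in\mathcal F_k}l_\nu L_\nu,\qquad l_\nu:=\int Q_kL_\nu\,d\mu\quad(\nu\in\mathcal F_k).\tag{3.3}$$
With $l_0:=0$, the single sequence $(l_\nu)_{\nu\in\mathcal F}$ describes the whole transport.

## 4 Analyticity of $T$

Assumption 2.1 is in force in Secs. 4–6. Let $E$ be the completion of the finitely supported complex sequences in the norm
$$\|z\|_E:=\|(b_jz_j)_j\|_{\ell^r}.$$
Because $\beta_n\to0$, the cube $U$ is a compact convex subset of $E$, and the norm induces the product topology on it. For $\eta>0$ let $\mathcal U_\eta$ be the open $\eta$-neighborhood of $U$ in $E$. This set is convex, and for $z\in E$,
$$z\in\mathcal U_\eta\iff\big\|(\operatorname{dist}(z_j,[-1,1]))_j\big\|_E<\eta.\tag{4.1}$$

**Proposition 4.1.** *There are $\eta>0$ and $0<M\le L<\infty$ such that $T$ and $D$ have holomorphic extensions $T:\mathcal U_\eta\to E$ and $D:\mathcal U_\eta\to\mathbb C$, with $\operatorname{Re}D\ge M$ and $|D|\le L$.*

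The proof applies the inverse function theorem in $E$ to all components at once.

Given $J\in\mathbb N$, we split a multiindex as $\nu=(\nu',\nu'')$ with $\nu'=(\nu_j)_{j\le J}$ and $\nu''=(\nu_j)_{j>J}$. We use the usual notation $|\nu|$, $\nu!$ and $\delta^\nu$, with $0^0=1$.

**Proposition 4.2.** *Let $\eta$ be as in Prop. 4.1. For each $J\in\mathbb N$ there are $\lambda>1$ and $C<\infty$ such that*
$$\sum_{\nu''}\delta^{2\nu''}\,l_{(\nu',\nu'')}^2\le C\lambda^{-2|\nu'|}\tag{4.2}$$
*for all $\nu'\in\mathbb N_0^J$ and all nonnegative sequences $(\delta_j)_{j>J}$ with $\|(b_j\delta_j)_{j>J}\|_{\ell^r}\le\eta/3$.*

The sum in (4.2) ranges over all components of $T$. It is finite because the $\hat D_k$ remain a bounded martingale when each real variable $y_j$, $j>J$, is replaced by a random point on the circle of radius $\delta_j$ around $y_j$.

## 5 Convergence of the transport

We first construct the ansatz spaces. With $\eta$ from Prop. 4.1, put
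$$t_j:=\sum_{i\ge j}b_i^p,\qquad\tilde\kappa_j:=2\Big(\frac{t_1}{t_j}\Big)^{1/(2p)},\qquad a_j:=e\Big(\frac{3\tilde\kappa_jb_j}{\eta}\Big)^p.\tag{5.1}$$
Then $2\le\tilde\kappa_j\to\infty$. The sequence $a$ is summable, since $b_j^p/\sqrt{t_j}\le2(\sqrt{t_j}-\sqrt{t_{j+1}})$.

Fix $J$ with $\sum_{j>J}a_j\le\frac14$, take the corresponding $\lambda$ from Prop. 4.2, and define
$$\theta:=\lambda^{-p/3},\qquad w_\nu:=\theta^{|\nu'|}\,\frac{|\nu''|!}{\nu''!}\,a^{\nu''},\qquad C_0:=2(1-\theta)^{-2J}.\tag{5.2}$$
For $N,k\in\mathbb N$ let
$$\Gamma_{N,k}:=\{\nu\in\mathcal F_k:w_\nu\ge C_0/N\},\qquad p_{N,k}:=\sum_{\nu\in\Gamma_{N,k}}l_\nu L_\nu,\tag{5.3}$$
and let $\Lambda_{N,k}$ be the smallest downward closed subset of $\mathbb N_0^k$ containing $\Gamma_{N,k}$. These sets are determined a priori by $b,p,\eta,J$ and $\lambda$. Unlike the product weights of [16], the weights $w_\nu$ contain a multinomial factor.

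**Theorem 5.1.** *The polynomials $p_{N,k}$ define through (2.2) a map $\tilde T_N\in\mathcal T_N$. For every $q\in[2,\infty)$ there is $C_q$ such that for all $N$*
$$\sum_{k\in\mathbb N}\Big(\|T_k-\tilde T_{N,k}\|_q^2+\|\partial_kT_k-\partial_k\tilde T_{N,k}\|_q^2\Big)\le C_qN^{-2\sigma}.\tag{5.4}$$
*If $p<1$, then also*
$$\sum_{k\in\mathbb N}\Big(\|T_k-\tilde T_{N,k}\|_\infty+\|\partial_kT_k-\partial_k\tilde T_{N,k}\|_\infty\Big)\le CN^{-\frac1p+1}.\tag{5.5}$$

## 6 Convergence of the pushforward measures

Comparing the two Jacobian determinants factor by factor leads to the sum of the componentwise errors, while (5.4) controls only the sum of their squares. We therefore use that $T$ minimizes the functional $\tilde T\mapsto\mathrm{KL}(\tilde T_\sharp\rho,\pi)$, a fact which underlies variational methods such as [7]. The first variation vanishes at $T$, so only terms of second order remain. Let
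$$\phi(u):=u-1-\log u\ge0 .$$

**Proposition 6.1.** *There is $C<\infty$ such that for all $N$ and all $\tilde T\in\mathcal T_N$*
$$\mathrm{KL}(\tilde T_\sharp\rho,\pi)\le C\sum_{k\in\mathbb N}\int_U\bigg(|\tilde T_k-T_k|^2+\phi\Big(\frac{\partial_k\tilde T_k}{\partial_kT_k}\Big)\bigg)d\mu .$$

For $p\ge1$ we have no uniform error bound, and $\partial_k\tilde T_{N,k}$ may have zeros. The resulting logarithmic singularities are controlled by higher moments of the error. This yields Thm. 2.2 (i):

**Theorem 6.2.** *Let $\pi_N:=(\tilde T_N)_\sharp\rho$ with $\tilde T_N$ from Thm. 5.1. Then $\mathrm{KL}(\pi_N,\pi)\le CN^{-2\sigma}$. Moreover, $\operatorname{dist}(\pi_N,\pi)\le CN^{-\sigma}$ for each $\operatorname{dist}\in\{\mathrm{TV},\mathrm H,W_q,W_q^Y\}$ with $1\le q<\infty$.*

To sample in $Y$ from finitely many latent variables, let $\Phi_n(y):=\sum_{j\le n}y_j\psi_j$. The map $\Phi_n\circ\tilde T_N$ depends only on $y_{[n]}$.

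**Corollary 6.3.** *If $b$ is nonincreasing and $1\le q<\infty$, then the $q$-Wasserstein distance on $Y$ between $(\Phi_n\circ\tilde T_N)_\sharp\rho$ and $\Phi_\sharp\pi$ is at most $C(N^{-\sigma}+n^{-1/p+1/r})$. For $r\ge2$, the latent dimension $n=N$ therefore preserves the rate $\sigma$.*

## 7 Optimality of the rate

The lower bound holds for a weak distance and for general approximation families. Fix $\alpha>1/p$, and let $W_*$ be the $1$-Wasserstein distance on $U$ for the metric
$$d_*(x,y):=\sup_jj^{-\alpha}|x_j-y_j| .$$
We consider nonempty sets $\mathcal M_N$, $N\in\mathbb N$, of probability measures on $U$ with the following property.

**(E)** For all $s>0$ and $\gamma>1$, and all sufficiently large $N$, the set $\mathcal M_N$ is covered by at most $\exp(N^\gamma)$ balls of $W_*$-radius $N^{-s}$.

For example, (E) holds for measures encoded by $N$ bits. It also holds for families parametrized by $[-1,1]^N$ with a Lipschitz constant polynomial in $N$. The class $\mathcal T_N$ allows unbounded coefficients and a free choice of index sets, but it is covered as well.

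**Lemma 7.1.** *The sets $\mathcal M_N=\{\tilde T_\sharp\mu:\tilde T\in\mathcal T_N\}$ satisfy* (E).

Let $Y=\ell^r$ with unit vectors $e_j$, and put
$$\psi_j:=b_je_j,\qquad b_j:=c_*\big(j\log^2(j+1)\big)^{-1/p},\tag{7.1}$$
where $c_*>0$ is so small that $\|b\|_{\ell^r}\le\frac12$. Then $b\in\ell^p$, and Assumption 2.1 (a) holds.

**Theorem 7.2.** *Let $(\mathcal M_N)$ satisfy* (E). *There is a holomorphic function $\mathfrak f$ on the open unit ball of $Y_{\mathbb C}$, with $|\mathfrak f-1|\le\frac12$, such that $\mathfrak f\circ\Phi$ is the density of a probability measure $\pi$ and*
$$\limsup_{N\to\infty}\;N^s\inf_{\tilde\pi\in\mathcal M_N}W_*(\tilde\pi,\pi)=\infty\qquad\forall s>\sigma.$$

This implies Thm. 2.2 (ii), where we may enlarge $\alpha$ so that $\alpha>1/p$. Indeed,
$$W_*\le2\,\mathrm{TV}\le2\sqrt2\,\mathrm H\le2\sqrt{\mathrm{KL}}.\tag{7.2}$$
Moreover $W_*\le CW_q$ and $W_*\le CW_q^Y$, because $j^{-\alpha}\le Cc_j$ and $j^{-\alpha}\le Cb_j$.

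The proof perturbs a density by polynomials of high degree $m$ in $mn$ variables. These have $n^m$ free coefficients, while the metric discounts the variables involved only by a fixed power of $n$. The effect of this discount on the exponent disappears as $m\to\infty$.

## 8 Conclusions

Under Assumption 2.1, the optimal exponent for sparse rational triangular transports is $\frac1p-\frac1{\max\{2,r\}}$ in the total variation, Hellinger and Wasserstein distances, and twice this in the KL divergence. No approximation family satisfying (E) has a better exponent.

The lower bound concerns the whole class of densities, so a particular forward model may allow faster convergence. It also leaves factors of size $N^{o(1)}$ undetermined. As in [16], we have studied approximability and have not addressed the cost of computing the coefficients.

## A Proofs of Sec. 4

### A.1 Prop. 4.1

**Step 1.** We extend the maps in (3.1). Let $f\in\{f_\rho,f_\pi\}$. By Assumption 2.1 (a), the map $z\mapsto\sum_jz_j\psi_j$ is a bounded linear operator $E\to Z_{\mathbb C}$. Hence $f$ is holomorphic on a neighborhood of $U$ in $E$.

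Since $U$ is compact and $f>0$ on $U$, there are $\eta_0,M_0,L_0>0$ such that
$$\operatorname{Re}f\ge M_0,\qquad |f|\le L_0,\qquad \|df\|\le L_0\qquad\text{on }\mathcal U_{\eta_0}.$$
In particular, $f$ is $L_0$-Lipschitz on this convex set. By (4.1), the formulas (3.1) define holomorphic functions on $\mathcal U_{\eta_0}$ if the last integral is taken along the segment from $-1$ to $z_k$. Also $\operatorname{Re}\hat f_k\ge M_0$.

Put $u_k:=b_k(2+\operatorname{dist}(z_k,[-1,1]))$. For $t$ on that segment, the Lipschitz bound and $\hat f_{k-1}=A_k\hat f_k$ give
$$|f_k(z_{[k-1]},t)-1|\le\frac{L_0}{M_0}u_k .$$
The segment has length at most $u_k/b_k$. Hence $G:=F-\mathrm{id}$ satisfies $b_k|G_k(z)|\le (L_0/M_0)u_k^2$.

It follows that $G(z)\in E$. With $\Pi_n$ the projection onto the coordinates $k>n$, we obtain for all $n\ge0$
$$\|\Pi_nG(z)\|_E\le\frac{L_0}{M_0}\|(u_k)_{k>n}\|_{\ell^r}^2\le\frac{L_0}{M_0}\big(2\beta_n+\operatorname{dist}_E(z,U)\big)^2.\tag{A.1}$$
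The finite truncations of $G$ are holomorphic, uniformly bounded, and converge pointwise to $G$. By Vitali's theorem, $G$ is holomorphic on every complex line. Being bounded, $G:\mathcal U_{\eta_0}\to E$ is holomorphic.

**Step 2.** We show that $dF(y)$ is invertible for $y\in U$. Choose $n$ with $\beta_n<\eta_0$ and $9\beta_nL_0/M_0\le\frac12$. Cauchy's estimate on the ball of radius $\beta_n$ around $y$, together with (A.1), gives
$$\|\Pi_n\,dG(y)\|\le\frac{L_0}{M_0}\frac{(3\beta_n)^2}{\beta_n}\le\frac12 .$$
With respect to $E=\mathbb C^n\oplus\Pi_nE$, the operator $dF(y)$ is block lower triangular. Its first diagonal block is a triangular matrix with diagonal entries $f_k(y)>0$. Its second diagonal block is within distance $\frac12$ of the identity. Both blocks are invertible, and hence so is $dF(y)$.

**Step 3.** By the inverse function theorem, $F$ is locally biholomorphic on a neighborhood of $U$.

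It is also injective on some neighborhood of $U$. Otherwise there are $z^i\ne\tilde z^i$ with $F(z^i)=F(\tilde z^i)$ whose distances to $U$ tend to zero. By compactness, along a subsequence they converge to points $y,\tilde y\in U$. Injectivity of $F$ on $U$ gives $y=\tilde y$, which contradicts injectivity near $y$.

Thus $F$ maps an open neighborhood of $U$ biholomorphically onto an open neighborhood of $F(U)=U$. It follows that $T=F_\pi^{-1}\circ F_\rho$ and $D=f_\rho/(f_\pi\circ T)$ are holomorphic near $U$. Compactness of $U$ and positivity of $D$ on $U$ give $\eta$, $M$ and $L$. ∎

### A.2 Prop. 4.2

We use the classical decay of Legendre coefficients; see [6, Ch. 12] and [16, Lemma C.3]. For $J\in\mathbb N$ and $\zeta>0$, let
$$O:=\{x\in\mathbb C^J:\operatorname{dist}(x_j,[-1,1])<\zeta\ \ \forall j\le J\}.$$
There are $\lambda>1$ and $C$ such that every bounded holomorphic $g$ on $O$ satisfies
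$$\Big|\int_{U_J}gL_{\nu'}\,d\mu\Big|\le C\lambda^{-|\nu'|}\sup_O|g|\qquad\forall\nu'\in\mathbb N_0^J.\tag{A.2}$$
Taking inner products with unit vectors shows that (A.2) holds, with the same constants, for $\mathbb C^n$-valued $g$ and the Euclidean norm.

We take $\zeta:=\eta/(3\|b\|_{\ell^r})$. By monotone convergence we may assume that $\delta$ has finite support.

**Step 1.** We bound $Q_k$ in terms of $\Delta_k:=\hat D_k-\hat D_{k-1}$. On $\mathcal U_\eta$ we have $\operatorname{Re}\hat D_k\ge M$ and $|\hat D_k|\le L$. The principal square root of $\hat D_k$ therefore has real part at least $\sqrt M$. So $Q_k$ is holomorphic on $\mathcal U_\eta$, with $|Q_k|\le1+\sqrt{L/M}$ and
$$|Q_k(z)|\le\frac1{2M}\int_{-1}^1|\hat D_k(z)-\hat D_k(z_{[k-1]},t)|\,d\mu(t).$$
In this difference we may replace $\hat D_k$ by $\Delta_k$, since $\hat D_{k-1}$ does not depend on the $k$th variable. Hence
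$$|Q_k|^2\le\frac1{2M^2}\big(|\Delta_k|^2+A_k[|\Delta_k|^2]\big).\tag{A.3}$$

**Step 2.** We sum over $k$. Fix $x\in O$, and define a random sequence $X$ by
$$X_j:=x_j\quad(j\le J),\qquad X_j:=y_j+\delta_j\omega_j\quad(j>J).$$
Here the $y_j$ are uniform on $[-1,1]$, the $\omega_j$ are uniform on the unit circle, and all are independent. The distance of $X$ to $U$ is at most $2\eta/3$. This remains true if the $\omega_j$ range over the closed unit disc.

For $k>J$, the mean value property in the $k$th variable gives
$$\mathbb E[\hat D_k(X)\mid X_{[k-1]}]=(A_k\hat D_k)(X)=\hat D_{k-1}(X).$$
The variables $\Delta_k(X)$, $k>J$, are thus the increments of a martingale bounded by $L$. By orthogonality, $\sum_{k>J}\mathbb E|\Delta_k(X)|^2\le L^2$.

Since $|\Delta_k|^2$ is subharmonic in the $k$th variable,
$$A_k[|\Delta_k|^2](X)\le\mathbb E\big[|\Delta_k(X)|^2\mid X_{[k-1]}\big].$$
With (A.3) we conclude that
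$$\sum_{k\in\mathbb N}\mathbb E|Q_k(X)|^2\le J\big(1+\sqrt{L/M}\big)^2+L^2/M^2=:C_1.\tag{A.4}$$

**Step 3.** We pass to Legendre coefficients. Write $y''=(y_j)_{j>J}$ and set
$$g_{k,\nu''}(x):=\int Q_k(x,y'')L_{\nu''}(y'')\,d\mu(y'').$$
These functions are holomorphic on $O$. Rodrigues' formula and integration by parts give, for smooth $h$,
$$\int hL_n\,d\mu=\frac{\sqrt{2n+1}}{2^nn!}\int h^{(n)}(t)(1-t^2)^n\,d\mu(t).$$
We apply this in each variable and use $\sqrt{2n+1}\le2^n$ to get
$$|g_{k,\nu''}(x)|^2\le\int\Big|\frac{\partial^{\nu''}Q_k(x,y'')}{\nu''!}\Big|^2d\mu(y'').$$
Multiply by $\delta^{2\nu''}$ and sum over $\nu''$. By Parseval's identity for the Taylor series in $\omega$, the right-hand side becomes $\mathbb E|Q_k(X)|^2$. Therefore (A.4) yields
$$\sum_k\sum_{\nu''}\delta^{2\nu''}|g_{k,\nu''}(x)|^2\le C_1\qquad\forall x\in O.$$
Applying (A.2) to finite subvectors of $(\delta^{\nu''}g_{k,\nu''})_{k,\nu''}$ gives
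$$\sum_k\sum_{\nu''}\delta^{2\nu''}\Big|\int Q_kL_{(\nu',\nu'')}\,d\mu\Big|^2\le C^2C_1\lambda^{-2|\nu'|}.$$
By (3.3) this is (4.2). ∎

## B Proofs of Sec. 5

### B.1 Auxiliary estimates

Put $\kappa_j:=\lambda^{1/3}$ for $j\le J$ and $\kappa_j:=\tilde\kappa_j$ for $j>J$.

**Lemma B.1.** *We have*
$$\sum_{\nu\in\mathcal F}w_\nu\prod_j(1+\nu_j)\le C_0,\qquad\kappa^\nu|l_\nu|\le Cw_\nu^{1/p},\qquad\sum_{\nu\in\mathcal F}\kappa^{2\nu}w_\nu^{-2\sigma}l_\nu^2<\infty.\tag{B.1}$$

*Proof.* For the first estimate, use $1+\nu_j\le2^{\nu_j}$ for $j>J$ and the multinomial theorem. The sum is at most
$$(1-\theta)^{-2J}\sum_{m\ge0}\Big(2\sum_{j>J}a_j\Big)^m\le C_0 .$$

For the second estimate, fix $\nu$ and let $m:=|\nu''|$. If $m=0$, take $\delta=0$. Otherwise take
$$\delta_j:=\kappa_j\Big(\frac{e\,\nu_j}{m\,a_j}\Big)^{1/p},\qquad j>J.$$
By (5.1), $b_j\delta_j=\frac\eta3(\nu_j/m)^{1/p}$. This sequence has $\ell^p$ norm $\eta/3$, so $\delta$ is admissible in (4.2) because $p\le r$. The inequalities $m^m\le e^mm!$ and $\nu_j^{\nu_j}\ge\nu_j!$ give
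$$\delta^{\nu''}\ge\kappa^{\nu''}\Big(\frac{m!}{\nu''!}a^{\nu''}\Big)^{-1/p}.$$
Keeping a single term in (4.2), we obtain
$$\kappa^\nu|l_\nu|\le C\lambda^{-2|\nu'|/3}\Big(\frac{m!}{\nu''!}a^{\nu''}\Big)^{1/p}\le Cw_\nu^{1/p}.$$

If $r\le2$, then $\frac2p-2\sigma=1$, and the third estimate follows from the first two.

If $r>2$, take $\delta_j:=\kappa_ja_j^{-\sigma}$. Then $b_j\delta_j\le\frac\eta3a_j^{1/r}$, so $\delta$ is admissible, also for $r=\infty$. Multinomial coefficients are at least one, and $p\sigma\le1$. Hence
$$\kappa^{2\nu}w_\nu^{-2\sigma}\le\lambda^{4|\nu'|/3}\delta^{2\nu''}.$$
By (4.2), the third sum is at most $C\sum_{\nu'}\lambda^{-2|\nu'|/3}<\infty$. ∎

For $q\in[2,\infty)$ let $v_q(\nu):=\prod_{j:\nu_j\ne0}(q-1)(1+2\nu_j)^3$. The number $\sup_{n\ge1}(q-1)(1+2n)^3\kappa_j^{-n}$ is finite for every $j$, and it is at most one for large $j$. Therefore
$$v_q(\nu)\le C_q\kappa^\nu\qquad\forall\nu\in\mathcal F.\tag{B.2}$$

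**Lemma B.2.** *Let $q\in[2,\infty)$, and let $g=\sum_{\nu\in\mathcal F_k}g_\nu L_\nu$ be a finite sum with real coefficients. Then*
$$\Big\|\sup_{t\in[-1,1]}|g(\cdot,t)|\Big\|_{L^q(U_{k-1})}^2\le\sum_\nu v_q(\nu)g_\nu^2 .$$

*Proof.* Write an arbitrary real polynomial on $U_k$ as $h=\sum_{n\ge0}H_n(y_{[k-1]})L_n(y_k)$. Since $\sum_{n\ge1}(2n+1)^{-2}<1$, the triangle and Cauchy–Schwarz inequalities give
$$\Big\|\sup_t|h(\cdot,t)-H_0|\Big\|_q^2\le\Big(\sum_{n\ge1}\sqrt{2n+1}\,\|H_n\|_q\Big)^2\le\sum_{n\ge1}(2n+1)^3\|H_n\|_q^2.\tag{B.3}$$
We use Rio's inequality [12, Prop. 2.1]: real random variables $A,B\in L^q$ with $\mathbb E[B\mid A]=0$ satisfy
$$\|A+B\|_q^2\le\|A\|_q^2+(q-1)\|B\|_q^2 .$$
With $A=H_0$ and $B=h-H_0$ it gives
$$\|h\|_q^2\le\|H_0\|_q^2+\sum_{n\ge1}(q-1)(2n+1)^3\|H_n\|_q^2.$$
By induction on the number of variables, every polynomial $h=\sum_\nu h_\nu L_\nu$ satisfies $\|h\|_q^2\le\sum_\nu v_q(\nu)h_\nu^2$. Now take $h=g$ in (B.3), so that $H_0=0$, and apply this bound to each $H_n$. ∎

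**Lemma B.3.** *Let $P\ne0$ be a real polynomial of degree at most $n$ on $[-1,1]$, and let $\tilde R:=P^2/\|P\|_2^2$. Then*
$$-\int\log\tilde R\,d\mu\le4n.\tag{B.4}$$
*Suppose in addition that $\int P\,d\mu=1$. Let $u:[-1,1]\to[m,1/m]$ be continuous, where $0<m\le1$, and set $R:=u^2/\|u\|_2^2$ and $\varepsilon:=\|u-P\|_\infty$. Then for $q\ge2$*
$$\|R-\tilde R\|_\infty\le C(\varepsilon+\varepsilon^2),\qquad\int\phi(\tilde R/R)\,d\mu\le C\big(\varepsilon^2+(n+1)\varepsilon^q\big),\tag{B.5}$$
*where $C$ depends only on $m$ and $q$.*

*Proof.* For $z\in\mathbb C$ and $s,t\in[-1,1]$ we have $|s-z|\le|t-z|+2$. Hence
$$\int\log\frac{\max_s|s-z|}{|t-z|}\,d\mu(t)\le\int\log\Big(1+\frac2{|t-\operatorname{Re}z|}\Big)d\mu(t)\le\int_0^1\log\Big(1+\frac2t\Big)dt<2.$$
Summing over the roots of $P$ gives $\int\log(\|P\|_\infty/|P|)\,d\mu\le2n$, which implies (B.4).

For (B.5), note that $m^4\le R\le m^{-4}$. We distinguish two cases.

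Suppose $\varepsilon\le m/2$. Then both $P/u$ and $\|P\|_2/\|u\|_2$ differ from $1$ by at most $\varepsilon/m\le\frac12$. Thus $\frac19\le\tilde R/R\le9$ and $|\tilde R/R-1|\le C\varepsilon$. Both claims follow, since $\phi(t)\le C(t-1)^2$ on $[\frac19,9]$.

Suppose $\varepsilon>m/2$. Since $\|P\|_2\ge1$, we have $|R-\tilde R|\le m^{-4}+(m^{-1}+\varepsilon)^2\le C\varepsilon^2$. Jensen's inequality gives $\int\log R\,d\mu\le0$. Together with $\int\tilde R\,d\mu=1$ and (B.4), this yields
$$\int\phi(\tilde R/R)\,d\mu\le m^{-4}+4n\le C(n+1)\varepsilon^q.\qquad∎$$

### B.2 Thm. 5.1

Exactly $\prod_j(1+\nu_j)$ multiindices are less than or equal to a given $\nu$. Hence, by (B.1),
$$\sum_k|\Lambda_{N,k}|\le\sum_{w_\nu\ge C_0/N}\prod_j(1+\nu_j)\le\frac N{C_0}\sum_\nu w_\nu\prod_j(1+\nu_j)\le N.$$
We have $p_{N,k}\in\mathbb P_{\Lambda_{N,k}}$ by downward closedness. Also $A_k(1+p_{N,k})=1$, so the denominators in (2.2) are positive. Thus $\tilde T_N\in\mathcal T_N$.

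Define
$$\varepsilon_k(y_{[k-1]}):=\sup_{t\in[-1,1]}|(Q_k-p_{N,k})(y_{[k-1]},t)|.$$
The series (3.3) converges absolutely and uniformly, by (A.2) in $k$ variables. Lemma B.2 therefore applies to $Q_k-p_{N,k}$. With (B.1) and (B.2) we obtain, for every $q\in[2,\infty)$,
$$\sum_k\|\varepsilon_k\|_q^2\le\sum_{w_\nu<C_0/N}v_q(\nu)l_\nu^2\le C_q\Big(\frac{C_0}N\Big)^{2\sigma}\sum_\nu\kappa^{2\nu}w_\nu^{-2\sigma}l_\nu^2\le C_q'N^{-2\sigma}.\tag{B.6}$$

On $U$, the function $1+Q_k$ takes values in $[m,1/m]$ with $m=\sqrt{M/L}$. For fixed $y_{[k-1]}$ we apply Lemma B.3 with $u=1+Q_k$ and $P=1+p_{N,k}$. By (3.2) and an integration in $y_k$,
$$|T_k-\tilde T_{N,k}|+|\partial_kT_k-\partial_k\tilde T_{N,k}|\le C(\varepsilon_k+\varepsilon_k^2),\tag{B.7}$$
with $C$ independent of $k$ and $N$. Since $\sum_k\|\varepsilon_k^2\|_q^2\le(\sum_k\|\varepsilon_k\|_{2q}^2)^2$, the estimate (5.4) follows from (B.6) for $q$ and $2q$.

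Finally let $p<1$. Using $\|L_\nu\|_\infty\le v_2(\nu)\le C\kappa^\nu$ and (B.1),
$$\sum_k\|\varepsilon_k\|_\infty\le C\sum_{w_\nu<C_0/N}w_\nu^{1/p}\le C\Big(\frac{C_0}N\Big)^{\frac1p-1}\sum_\nu w_\nu .$$
Together with (B.7) this proves (5.5). ∎

## C Proofs of Sec. 6

### C.1 Prop. 6.1

Write $R_k:=\partial_kT_k$, $\tilde R_k:=\partial_k\tilde T_k$, $h:=\tilde T-T$ and $V:=-\log f_\pi$. Let $h^n:=(h_1,\dots,h_n,0,0,\dots)$. Then $T+h^n$ takes values in $U$, and $\|h-h^n\|_E\le2\beta_n$.

**Step 1.** We rewrite the divergence. Only finitely many $\tilde R_k$ differ from $1$; let $\tilde D$ be their product. Each $\tilde R_k$ is bounded, so $\log\tilde R_k$ is integrable by (B.4).

One dimensional substitutions, starting with the last nontrivial component, give $\tilde T_\sharp(\tilde D\mu)=\mu$. Hence $\tilde T$ pushes $(f_\pi\circ\tilde T)\tilde D\mu$ forward to $\pi$. The KL divergence is invariant under the homeomorphism $\tilde T$. Using the uniform convergence in Thm. 3.1, we get
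$$\mathrm{KL}(\tilde T_\sharp\rho,\pi)=\int\log\frac{(f_\pi\circ T)\,D}{(f_\pi\circ\tilde T)\,\tilde D}\,d\rho=\lim_{n\to\infty}\int\Big(V(T+h^n)-V(T)-\sum_{k\le n}\log\frac{\tilde R_k}{R_k}\Big)d\rho.\tag{C.1}$$

**Step 2.** We show that the first variation vanishes. Fix $k$ and let $\chi:=h_k\circ T^{-1}$. This function vanishes when its $k$th argument is $\pm1$. By triangularity,
$$(\partial_k\chi)\circ T=\frac{\partial_kh_k}{R_k}=\frac{\tilde R_k}{R_k}-1.$$
Since $T_\sharp\rho=\pi$,
$$\int\Big((\partial_kV)(T)\,h_k-\frac{\tilde R_k}{R_k}+1\Big)d\rho=\int(\chi\,\partial_kV-\partial_k\chi)f_\pi\,d\mu=-\int\partial_k(\chi f_\pi)\,d\mu=0.\tag{C.2}$$

**Step 3.** Subtracting (C.2) for $k\le n$, we see that the last integral in (C.1) equals
$$\int\big(V(T+h^n)-V(T)-dV(T)h^n\big)\,d\rho+\sum_{k\le n}\int\phi(\tilde R_k/R_k)\,d\rho.$$
The function $V$ is holomorphic near the compact convex set $U\subset E$, so its second derivative is bounded on $U$. By Taylor's formula, the first integrand is at most
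$$C\|h^n\|_E^2\le C\|b\|_{\ell^r}^2\sup_k|h_k|^2\le C\|b\|_{\ell^r}^2\sum_k|h_k|^2.$$
The claim follows because $\phi\ge0$ and $f_\rho$ is bounded. ∎

### C.2 Thm. 6.2 and Cor. 6.3

The set $\Lambda_{N,k}$ is downward closed and has at most $N$ elements. Hence $1+p_{N,k}$ has degree at most $N-1$ in $y_k$. We use (B.5) and (B.6) with $q_0:=2+1/\sigma$:
$$\sum_k\int\phi\Big(\frac{\partial_k\tilde T_{N,k}}{\partial_kT_k}\Big)d\mu\le C\sum_k\big(\|\varepsilon_k\|_2^2+N\|\varepsilon_k\|_{q_0}^{q_0}\big)\le C\big(N^{-2\sigma}+N^{1-q_0\sigma}\big)=2CN^{-2\sigma}.$$
Prop. 6.1 and (5.4) now give the KL bound. The bounds for TV and H follow from (7.2).

For the Wasserstein distances it suffices to take $q\ge2$. We use the coupling $(\tilde T_N,T)_\sharp\rho$. Both $\sum_jc_j|x_j-y_j|$ and $\|\Phi(x)-\Phi(y)\|_Y$ are at most $C\sup_j|x_j-y_j|$. By Minkowski's inequality and (5.4), the square of either distance is therefore at most
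$$C\Big\|\sum_k|T_k-\tilde T_{N,k}|^2\Big\|_{q/2}\le C\sum_k\|T_k-\tilde T_{N,k}\|_q^2\le CN^{-2\sigma}.$$

For Cor. 6.3 we add the truncation error. By Assumption 2.1 (a) and Stechkin's inequality,
$$\sup_{y\in U}\|\Phi(y)-\Phi_n(y)\|_Y\le\beta_n\le\|b\|_{\ell^p}\,n^{-1/p+1/r}.\qquad∎$$

## D Proofs of Sec. 7

### D.1 Lemma 7.1

We use two published results.

- Any $m\ge n$ real polynomials of degree at most $d$ in $n$ variables realize at most $(8edm/n)^n$ sign vectors in $\{-,0,+\}^m$. This is Warren's theorem [13] in the form given in [8].
- Suppose the subgraphs of a class of measurable $[0,1]$-valued functions have VC dimension at most $v$. Then, for every probability measure and every $\epsilon\in(0,1)$, the class contains an $\epsilon$-net in $L^1$ with at most $e(v+1)(2e/\epsilon)^v$ elements [9].

Fix $\Lambda_k$ with $n\ge1$ elements. For given $y$ and $t$, the condition $\tilde T_k(y)>t$ is a quadratic inequality in the $n$ coefficients of $p_k$, because the denominator in (2.2) is positive. Since $(144e)^n<2^{9n}$, no $9n$ pairs $(y,t)$ are shattered. The admissible components $\tilde T_k$ therefore have an $\epsilon$-net in $L^1(\mu)$ with at most $(C/\epsilon)^{9n}$ elements, where $C$ is an absolute constant.

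Now let $\epsilon\in(0,1)$ and $K:=\lceil(4/\epsilon)^{1/\alpha}\rceil$. Any two maps $\tilde T,\tilde T'\in\mathcal T_N$ satisfy
$$W_*(\tilde T_\sharp\mu,\tilde T'_\sharp\mu)\le\frac\epsilon2+\sum_{k\le K}\|\tilde T_k-\tilde T_k'\|_1.$$

The tuple $(\Lambda_k)_{k\le K}$ can be built in $N$ steps. Each step does nothing, inserts the zero index into one of the $K$ sets, or inserts an index obtained by increasing one entry of an index already present. So there are at most $(1+K+NK)^N$ such tuples.

For each tuple, at most $N$ components differ from the identity. We cover each of them with accuracy $\epsilon/(2N)$. This covers $\mathcal M_N$ by at most
$$(1+K+NK)^N(2CN/\epsilon)^{9N}$$
balls of radius $\epsilon$. For $\epsilon=N^{-s}$, the logarithm of this number is $O(N\log N)$. ∎

### D.2 Thm. 7.2

**Step 1.** We reduce the claim to a statement about a ball of densities. Let $\mathcal H$ be the real Banach space of bounded holomorphic functions $G$ on the open unit ball of $Y_{\mathbb C}$ that are real at real points and satisfy $\int G\circ\Phi\,d\mu=0$. It carries the supremum norm.

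Let $B$ be the closed ball of radius $\frac12$ around $0$ in $\mathcal H$. For $G\in B$, let $\pi_G$ be the probability measure with density $1+G\circ\Phi$. The map $G\mapsto\pi_G$ is Lipschitz for $W_*$. Hence the sets
$$B_l:=\Big\{G\in B:\inf_{\tilde\pi\in\mathcal M_N}W_*(\tilde\pi,\pi_G)\le lN^{-\sigma-1/l}\ \ \forall N\in\mathbb N\Big\},\qquad l\in\mathbb N,$$
are closed.

Suppose that the theorem is false. Then $B=\bigcup_lB_l$. By Baire's theorem, some $B_l$ has nonempty interior relative to $B$. It therefore contains a closed ball of $\mathcal H$, with some center $G_0$ and radius $\tau>0$.

Put $s:=\sigma+1/l$, and fix an integer $m\ge2$ with
$$(m-1)s>m\sigma+\alpha+2.\tag{D.1}$$
In what follows $n$ is a large integer. Constants may depend on $m$ and $\tau$, but not on $n$.

**Step 2.** We construct many polynomials of small norm. Split $\{1,\dots,mn\}$ into blocks $I_1,\dots,I_m$ of size $n$. For an array $\xi$ of $n^m$ signs, set
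$$P_\xi(z):=\sum_{i\in I_1\times\dots\times I_m}\xi_i\,z_{i_1}\cdots z_{i_m}.$$
We claim that there is $K=K(m)$ such that at least half of all arrays satisfy
$$|P_\xi(z)|\le K\sqrt n\,\prod_{h=1}^m\|z_{I_h}\|_{\ell^2}\qquad\forall z\in\mathbb C^{mn}.\tag{D.2}$$

To see this, choose a $\frac1{2m}$-net of the unit sphere of $\mathbb R^n$ with at most $(1+4m)^n$ points. The norm of a real $m$-linear form is at most twice its maximal modulus on $m$-tuples of net points. For a fixed tuple and uniformly random $\xi$, Hoeffding's inequality gives $\mathbb P(|P_\xi|>t)\le2e^{-t^2/2}$. A union bound, with $t$ a large multiple of $\sqrt n$, proves the claim for real $z$. Passing to complex $z$ costs at most a factor $2^m$.

Again by Hoeffding's inequality, a Hamming ball of radius $n^m/4$ contains at most a fraction $e^{-n^m/8}$ of all arrays. A greedy selection thus yields a set $\Xi$ of arrays satisfying (D.2), any two of which differ in at least $n^m/4$ entries, with
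$$|\Xi|\ge\tfrac12e^{n^m/8}.\tag{D.3}$$

**Step 3.** We turn these polynomials into well separated measures. For $\xi\in\Xi$ define
$$G_\xi(u):=A\,P_\xi\big((u_j/b_j)_j\big),\qquad A:=\frac\tau K\,b_{mn}^m\,n^{-\frac12-\frac m2+\frac m{\bar r}}.$$
If $\|u\|_{\ell^r}<1$, then $\|u_{I_h}\|_{\ell^2}\le n^{1/2-1/\bar r}$ for each block. Since $b$ is decreasing, (D.2) gives $\|G_\xi\|_{\mathcal H}\le\tau$. Hence $G_0+G_\xi\in B_l$. Write $\pi^\xi:=\pi_{G_0+G_\xi}$.

Let $\xi\ne\xi'$ belong to $\Xi$, and put $\varphi:=P_\xi-P_{\xi'}$. The densities of $\pi^\xi$ and $\pi^{\xi'}$ differ by $A\varphi$. The monomials in $\varphi$ are orthogonal in $L^2(\mu)$, with squared norm $3^{-m}$. Therefore
$$\int\varphi\,d(\pi^\xi-\pi^{\xi'})=A\|\varphi\|_2^2\ge A\,3^{-m}n^m.$$
Changing one block at a time and using (D.2), we find for $x,y\in U$
$$|\varphi(x)-\varphi(y)|\le2mK\,n^{\frac{m+1}2}(mn)^\alpha\,d_*(x,y).$$
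Dividing the integral by this Lipschitz constant and inserting (7.1), we obtain for large $n$
$$W_*(\pi^\xi,\pi^{\xi'})\ge C^{-1}\,b_{mn}^m\,n^{\frac m{\bar r}-1-\alpha}\ge n^{-m\sigma-\alpha-2}.\tag{D.4}$$

**Step 4.** We derive a contradiction. Let $N:=n^{m-1}$, and fix $\gamma>1$ with $\gamma(m-1)<m$. By (E), for large $n$ the set $\mathcal M_N$ is covered by at most $\exp(N^\gamma)$ balls of radius $N^{-s}$.

Since $G_0+G_\xi\in B_l$, each $\pi^\xi$ lies within distance $(l+2)N^{-s}$ of the center of one of these balls. By (D.1) and (D.4), for large $n$ no center serves two different arrays. With (D.3) we conclude that
$$\tfrac12\exp(n^m/8)\le\exp\big(n^{\gamma(m-1)}\big),$$
which is false for large $n$. ∎
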